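# Logarithmic regret bounds for continuous-time Markov decision processes with an unknown clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-reward reinforcement learning in a continuous-time Markov decision process whose jump rates are all multiplied by an unknown function of time. The function is only assumed to be measurable with values in $[1/\kappa,1]$. It leaves the optimal policies unchanged, but it distorts every observed holding time. We give an algorithm that does not know $\kappa$ and has regret $O(\log^*\kappa\cdot\log N)$ after $N$ decisions, where $\log^*$ is the iterated logarithm. We prove a matching lower bound for all horizons between $(\log^*\kappa)^2$ and a tower of height $\frac12\log^*\kappa$, and we show that no sublinear bound holds uniformly in $\kappa$. When $\kappa$ is fixed and $N\to\infty$, a second algorithm has logarithmic regret with a leading constant free of $\kappa$.

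## 1. Introduction

In a continuous-time Markov decision process (CTMDP), an action determines both where the system goes next and how long it takes to get there. An agent that maximizes reward per unit time must learn both. Fruit and Lazaric [11] obtain square-root regret for this task in semi-Markov models, and Gao and Zhou [13] do so for episodic CTMDPs. For average-reward CTMDPs, Gao and Zhou [12] prove instance-dependent lower and upper bounds that are logarithmic in the horizon. Their algorithm relies on a truncated average of the observed holding times.

Such an average is meaningful when holding times measured on different dates are comparable. Markets and service systems, however, have busy and quiet periods in which everything speeds up or slows down. Suppose therefore that at time $t$ all rates are multiplied by an unknown factor $\beta(t)\in[1/\kappa,1]$. Equivalently, the system is homogeneous but the agent's watch runs unevenly. Rewards in [12] are lump sums paid at decision epochs, so $\beta$ has no effect on which policies are optimal. We ask how much it costs to learn them when nothing else is known about $\beta$.

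The usual tools do not answer this question. Bounds for nonstationary models require a variation budget [6] or smoothness in time [15], while $\beta$ may oscillate at every scale. Randomizing the action removes an arbitrary additive baseline from bandit rewards [18]. Here, however, the action also determines the stretch of time over which the baseline acts. Cox's partial likelihood [9] removes a multiplicative baseline by comparing subjects at risk at the same moment. A single trajectory has only one such subject, so its partial likelihood is constant.

We show that logarithmic regret survives and that the cost of the clock is $L=\log^*\kappa$. The table gives the optimal worst-case regret over clocks, for two fixed CTMDPs that differ in one rate and have different optimal actions (Corollary 4.4). Here $\operatorname{tow}(j)$ is a tower of $j$ twos, $C$ depends only on the CTMDPs, and $L\ge C$.

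| Number of decisions | Optimal regret |
|---|---|
| $C\le N\le L$ | $\Theta(N)$ |
| $L^2\le N\le\operatorname{tow}(\lfloor L/2\rfloor)$ | $\Theta(L\log N)$ |
| $N\ge\operatorname{tow}(L+C)$ | $\Theta(\log N)$ |

The upper bounds hold for every irreducible CTMDP with unknown rates and transitions. The setting of [12] is the case $\kappa=1$. Since $L\le5$ for $\kappa\le2^{65536}$, the size of the distortion hardly matters, although it cannot be removed from a finite-time bound.

For the lower bound we construct a random clock that can be decoded only with a delay of many jumps. Its building block adapts the random-digit construction of Bun, Nissim, Stemmer and Vadhan [4] for the differentially private interior point problem. Gravin, Sun and Tang [14] give a related construction for ordinal online problems. Those constructions hide one sample of about $L$ points. Our agent observes a far longer trajectory, and it can wait at no cost for a moment when the clock is easy to read. We prevent this with two layers, one that hides the clock within short blocks and one that delays all news about the blocks.

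For the upper bound we use the inspection paradox instead of averaging holding times. The state–action pair in force at a fixed time is sampled in proportion to its mean holding time, whatever the clock. Fixed times may be about $\kappa$ jumps apart, so we must choose inspection times from the data without biasing what is seen. We do this with $O(L)$ jumps per inspection. The method uses the label reduction of Cole and Vishkin [8], versions of which underlie the private interior point algorithms in [1, 4, 17, 7]. We need a weaker form of stability than privacy, and we prove it directly.

Control with a noisy clock has also been studied by Lamperski and Cowan [19], for known dynamics and a known stochastic model of the clock. We know of no earlier regret bounds for a single CTMDP trajectory under an arbitrary clock.

Section 2 formulates the problem. Section 3 contains the lower bound, Section 4 the algorithms and upper bounds, and Section 5 concluding remarks.

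## 2. Formulation of Learning in CTMDPs with an Unknown Clock

A CTMDP $\mathcal M$ has $S$ states and $A$ actions. A state–action pair $z=(s,a)$ has a known reward $r(z)\in[0,1]$, an unknown rate $\lambda(z)$ and an unknown transition law $p(\cdot|z)$. We keep the following assumptions of [12], with the unit of time chosen so that $\lambda_{\max}=1$. We do not need to know the supports of the transition laws.

**Assumption 2.1.** Every deterministic stationary policy has an irreducible transition matrix.

**Assumption 2.2.** All rates lie in $[\lambda_{\min},1]$, where $\lambda_{\min}>0$ is known.

A *$\kappa$-clock* is a measurable function $\beta:[0,\infty)\to[1/\kappa,1]$. Decisions are made at the epochs $0=t_0<t_1<\cdots$. At $t_n$ the agent sees $s_n$, chooses $a_n$ and collects $r(z_n)$, where $z_n=(s_n,a_n)$. The next jump occurs with hazard rate $\beta(t)\lambda(z_n)$ and leads to a state drawn from $p(\cdot|z_n)$. An algorithm may use all past states, actions and epochs, and it may randomize.

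We call $B(t)=\int_0^t\beta$ the *operational time*. Put $u_n=B(t_n)$. Given the past, $\tau_n=u_{n+1}-u_n$ is exponential with rate $\lambda(z_n)$, but the agent does not observe it.

The clock is fixed in advance, which also covers random clocks independent of the system. Some such restriction is necessary, since a clock that reacted to the current action could imitate a change in that action's rate.

Let $\rho^*$ and $h^*$ be the optimal gain and bias in operational time [20, Chapter 11]. The gaps
$$\phi(z)=\rho^*/\lambda(z)-r(z)-\sum_{s'}p(s'|z)h^*(s')+h^*(s)$$
are nonnegative, and each state has an action with zero gap. Pairs with zero gap are called *optimal*. By irreducibility, a deterministic stationary policy attains $\rho^*$ exactly when it uses only optimal pairs.

**Definition 2.3.** The regret after $N$ decisions and the regret up to time $T$ are
$$\mathcal R_N(\mathcal M,\beta)=\mathbb E\sum_{n<N}\phi(z_n),\qquad R_T(\mathcal M,\beta)=\rho^*B(T)-\mathbb E\sum_{n<N(T)}r(z_n),$$
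where $N(T)$ is the number of decisions in $[0,T]$.

The gap $\phi(z_n)$ is the conditional mean of $\rho^*\tau_n-r(z_n)+h^*(s_n)-h^*(s_{n+1})$. Hence $\mathcal R_N$ differs from $\mathbb E[\rho^*u_N-\sum_{n<N}r(z_n)]$ by at most the span of $h^*$. Optional stopping and $0\le\mathbb Eu_{N(T)}-B(T)\le1/\lambda_{\min}$ give in the same way
$$\Big|R_T-\mathbb E\sum_{n<N(T)}\phi(z_n)\Big|\le C.\tag{2.1}$$
Thus $\rho^*B(T)$ is, up to a constant, the best reward available to an agent who knows $\mathcal M$ and $\beta$.

Throughout, $c$ and $C$ are positive constants that depend only on the CTMDPs under discussion and on $\lambda_{\min}$. They may change from line to line.

Let $\operatorname{tow}(0)=1$, $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$ and $\log^*x=\min\{j:\operatorname{tow}(j)\ge x\}$. Since $\operatorname{tow}(j)^2\le\operatorname{tow}(j+1)$, for $x,y\ge1$ we have
$$\log^*(xy)\le1+\log^*(x\vee y),\qquad\log^*(x^y)\le2+\log^*(x\vee y).\tag{2.2}$$

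## 3. Regret Lower Bound

### 3.1. Preliminaries

We use a special case of the critical pairs of [5, 12]. A suboptimal pair $z^\circ=(s^\circ,a^\circ)$ of $\mathcal M$ is *rate-critical* if raising its rate from $\lambda$ to some $\lambda'\le1$ gives a model $\mathcal M'$ with a larger optimal gain. Policies that avoid $z^\circ$ have the same gain in both models. Therefore $a^\circ$ is the only optimal action at $s^\circ$ in $\mathcal M'$.

For an example, take one state and two actions with reward $1$ and rates $1/2$ and $1/4$, and raise the second rate to $1$.

### 3.2. Main result

**Theorem 3.1 (Regret lower bound).** Let $\mathcal M,\mathcal M'$ be as above, and let $6\le k\le N$ be integers with
$$\log^*\kappa\ge\log^*N+4k+6.$$
Consider any algorithm, possibly depending on $\mathcal M,\mathcal M',N$ and $\kappa$. Let $R$ and $R'$ be the suprema of $\mathcal R_N(\mathcal M,\beta)$ and $\mathcal R_N(\mathcal M',\beta)$ over $\kappa$-clocks. Then
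$$R+R'+C\ge cN\exp(-CR/k).\tag{3.1}$$
In particular, if $N\ge Ck$, then
$$\max\{R,R'\}\ge c\,k\log(N/k).\tag{3.2}$$

### 3.3. Proof of Theorem 3.1

We build a random clock and compare it with an idealized experiment. We then show that each use of $z^\circ$ yields only $O(1/k)$ information in that experiment.

Fix a base $b$, and identify $\{1,\dots,b^h\}$ with the strings of $h$ digits in lexicographic order. Given a sequence $v=(v_1,v_2,\dots)$ in $\{1,\dots,h\}$, define a random sequence $\mathsf Dv$ of strings. Its first term is uniform. Term $j+1$ is obtained from term $j$ by keeping the first $v_j-1$ digits, adding one modulo $b$ to digit $v_j$, and redrawing all later digits uniformly. Iterates $\mathsf D^k$ use independent random digits.

**Lemma 3.2.**

1. Term $j$ of $\mathsf D^kv$ is a function of $v_1,\dots,v_{j-k}$ and the random digits.
2. If $v$ has length $n$, then $\mathsf Dv$ is strictly increasing with probability at least $1-n/b$.
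3. If $v$ is strictly increasing, then for every index set $I$ the subsequence $(\mathsf Dv)|_I$ has the law of $\mathsf D(v|_I)$.

*Proof.* Part 1 follows from the definition. Let $P_i$ be the Markov kernel that increments digit $i$ and redraws the later digits. It preserves the uniform law, and it increases the string unless digit $i$ equals $b-1$. This gives part 2. If $i<i'$, then $P_i$ followed by $P_{i'}$ equals $P_i$. This gives part 3. ∎

Set $\ell=k/6$, $\delta=N^{-4}$ and $b=4^{N^7}$. Divide operational time into *blocks* $0,1,2,\dots$ with independent lengths, uniform on $[0,\ell]$. Their endpoints are called *resets*. Divide each block, from its start, into *cells* of length $\delta$, numbered $1,2,\dots$ within the block. The last cell of a block may be incomplete.

We *label* any chronological list of cells in two steps.

- Within each block, independently, apply $\mathsf D^k$ to the numbers of the listed cells, viewed in $\{1,\dots,\lceil\ell/\delta\rceil\}$. The values lie in some range $\{1,\dots,h_1\}$.
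- Add $\min\{i,N^2-1\}\,h_1$ to the values from block $i$, and apply $\mathsf D^k$ to the whole sequence. The resulting labels lie in some range $\{1,\dots,h_2\}$.

Lemma 3.2(1) gives two properties.

- *Delay:* the $n$th label depends only on the first $n-k$ listed cells and the random digits.
- *Hiding:* the labels do not depend on the cell numbers in a block that has at most $k$ entries in the list.

**The real experiment.** Label the list of all complete cells in the first $N^2$ blocks. There are at most $N^7$ of them. If the cell $[u,u+\delta)$ has label $Y$, put
$$F(u+x)=Y+x\qquad(\delta^2\le x<\delta).$$
We call this part of the cell its *core*. Set $F(0)=0$, interpolate linearly between cores, and continue with slope one after the last core.

If the labels increase and none of these blocks is shorter than $\delta$, all slopes of $F$ lie in $[1,2h_2N^8]$. By (2.2), $\log^*b\le\log^*N+4$, and then $\log^*(2h_2N^8)\le\log^*N+4k+6$. Hence $B=F^{-1}$ comes from a $\kappa$-clock. In the remaining case take $\beta\equiv1$.

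**The ideal experiment.** Run the system in operational time, and label only the cells of the jumps $u_1,u_2,\dots$, as they occur. In place of $t_n$, show the algorithm the $n$th label plus an independent uniform offset in $[0,\delta)$. The algorithm is extended arbitrarily to histories whose times are out of order.

**Lemma 3.3.** Under either model, the laws of $(z_0,\dots,z_{N-1})$ in the two experiments are within $C/N$ in total variation.

*Proof.* Call a run of the real experiment *regular* if the labels increase, none of the first $N^2$ blocks is shorter than $\delta$, and $u_1,\dots,u_N$ lie in distinct cores.

The first two conditions fail with probabilities at most $N^7/b$ and $N^2\delta$. By the inequalities of Markov and Chebyshev, $u_N$ lies beyond the first $N^2$ blocks with probability at most $C/N$. Within these blocks, the complement of the cores has length at most $N^2(\ell+1)\delta\le1/N$. Jumps occur at rate at most one, so this also bounds the probability of a jump there. Two of the first $N$ jumps share a cell with probability at most $N\delta$. A run is therefore regular with probability at least $1-C/N$.

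Condition on the resets. For a set $I$ of $N$ complete cells, let $q_I$ and $\tilde q_I$ be the laws of their labels in the real and ideal experiments. Apply parts 2 and 3 of Lemma 3.2 to each of the $2k$ applications of $\mathsf D$. This gives $\|q_I-\tilde q_I\|_1\le4kN^7/b$. There are at most $2^{N^7}$ sets $I$, so
$$\sum_I\|q_I-\tilde q_I\|_1\le1/N.$$

Record the states, actions, cells $I$, labels $Y$ and offsets shown. On regular runs, the density of this record is at most $\Lambda\,q_I(Y)f$. Here $\Lambda$ is the product of the transition and action probabilities, and $f=\prod_{n<N}\lambda(z_n)e^{-\lambda(z_n)\tau_n}\le1$.

Moving the jumps within their cells changes $\log f$ by at most $2N\delta$. The ideal density of the same record is therefore at least $e^{-2N\delta}\Lambda\,\tilde q_I(Y)f$. For fixed labels and offsets, $\Lambda$ sums to one over states and actions. So the two laws have common mass at least $e^{-2N\delta}(1-C/N-1/N)$. ∎

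We now work in the ideal experiment, with laws $\mathbb P$ under $\mathcal M$ and $\mathbb P'$ under $\mathcal M'$. Call a block *crowded* if it contains more than $k$ of $u_1,\dots,u_N$. Up to time $u_N$, define:

- $T_N$, the number of uses of $z^\circ$;
- $X$, the number of resets after time $0$ that occur while $z^\circ$ is in force;
- $V$, the time during which $z^\circ$ is in force inside crowded blocks.

**Lemma 3.4.** The Kullback–Leibler divergence between the laws of $(z_0,\dots,z_{N-1})$ under $\mathbb P$ and $\mathbb P'$ is at most $\log(\lambda'/\lambda)\,\mathbb EX+\mathbb EV$.

*Proof.* The jumps and resets cut $[0,u_N]$ into pieces. An outcome $\omega$ consists of the states, the actions, the times shown, the order in which jumps and resets interleave, and the lengths of the pieces. Its density under $\mathbb P$ is the product of four factors:

1. the transition and action probabilities;
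2. the density of the times shown, given the cells;
3. $\prod_{n<N}\lambda(z_n)e^{-\lambda(z_n)\tau_n}$;
4. $\ell^{-1}\mathbf 1\{x\le\ell\}$ for each completed block of length $x$, and $(1-x/\ell)_+$ for the last block, of elapsed length $x$.

Let $\gamma=\lambda/\lambda'<1$. Let $\Psi$ multiply by $\gamma$ the length of every piece that has $z^\circ$ in force and lies in an uncrowded block, and leave everything else unchanged. Crowdedness is determined by the interleaving, so $\Psi$ is a bijection. Let $\mathbb P''$ be the law of $\Psi^{-1}\omega$ under $\mathbb P'$. It gives the states and actions the same law as $\mathbb P'$.

Compare the $\mathbb P'$-density at $\Psi\omega$ with the $\mathbb P$-density at $\omega$. Factor 1 is unchanged. Factor 2 is unchanged by the hiding property. Factor 3 is multiplied by $\gamma^{-T_N}e^{-(\lambda'-\lambda)V}$. Factor 4 does not decrease, because blocks only shrink.

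At most $T_N+X$ pieces are rescaled, so the Jacobian of $\Psi$ is at least $\gamma^{T_N+X}$. Thus the density of $\mathbb P''$ is at least $\gamma^Xe^{-V}$ times that of $\mathbb P$. Take logarithms and expectations, and apply the data processing inequality. ∎

The next lemma shows that the agent cannot aim its exploration at resets or crowded blocks.

**Lemma 3.5.** $\mathbb EX+\mathbb EV\le(C/k)\,\mathbb ET_N$.

*Proof.* Write $\tau_j=\xi_j/\lambda(z_j)\ge\xi_j$, with independent unit exponentials $\xi_j$. A sum of $k$ of the $\xi_j$ is at most $\ell$ with probability at most $\ell^k/k!\le2^{-k}$.

Fix $n$ and put $n'=(n-k)_+$. Let $\mathcal F$ be generated by:

- the randomness driving the actions, transitions, digits and offsets;
- the variables $\xi_j$ with $j<n'$;
- the resets up to and including the first one at or after $u_{n'}$.

By the delay property, $z_0,\dots,z_n$ are $\mathcal F$-measurable. Given $\mathcal F$, the $\xi_j$ with $j\ge n'$ are still independent unit exponentials, and they determine $u_n$ and $u_{n+1}$. The later resets form a renewal process independent of them.

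The renewal density is at most $e/\ell$, because an interval of length $\ell$ contains on average at most $\sum_{j\ge0}1/j!=e$ renewals. The last revealed reset can lie in $(u_n,u_{n+1}]$ only if $n>k$ and $\xi_{n-k}+\dots+\xi_{n-1}\le\ell$. So the conditional mean number of resets in $(u_n,u_{n+1}]$ is at most
$$e/(\ell\lambda_{\min})+2^{-k}.$$

A crowded block that meets $(u_n,u_{n+1})$ contains $u_n$ or $u_{n+1}$. Hence crowded blocks cover at most $2\ell$ of this interval. They cover none of it unless $\xi_j+\dots+\xi_{j+k-1}\le\ell$ for some $j$ with $n'\le j\le n+1$. The conditional mean of the covered length is thus at most $2\ell(k+2)2^{-k}$.

Both bounds are at most $C/k$. Multiply by $\mathbf 1\{z_n=z^\circ\}$, take expectations and sum over $n<N$. ∎

*Proof of Theorem 3.1.* Every proper set of states containing $s^\circ$ can be enlarged by a state from which all actions may enter the set. Otherwise some policy would violate Assumption 2.1. So, from any history, $s^\circ$ is visited within $S$ decisions with probability at least $c$. By binomial comparison there is $\zeta>0$ such that $s^\circ$ is visited at least $2\zeta N$ times with probability at least $1-C/N$.

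Let $\tilde R,\tilde R'$ be the regrets in the ideal experiment, and let $E=\{T_N>\zeta N\}$. Then
$$\tilde R\ge\phi(z^\circ)\,\mathbb ET_N\ge cN\,\mathbb P(E),\qquad\tilde R'\ge cN\,\mathbb P'(E^c)-C.$$
The Bretagnolle–Huber inequality [3] states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}}$. Lemmas 3.4 and 3.5 bound the divergence by $C\tilde R/k$. Lemma 3.3 gives $\tilde R\le R+C$ and $\tilde R'\le R'+C$. Together these prove (3.1).

With $x=\max\{R,R'\}/k$, (3.1) gives $(2x+C)e^{Cx}\ge cN/k$, which implies (3.2). ∎

## 4. The CT-Inspect Algorithm and Its Regret Upper Bound

### 4.1. The CT-Inspect algorithm

The algorithm maintains a set of *active* actions at each state and chooses uniformly among them. In operational time the pair in force is then an irreducible Markov process on the active pairs. Let $\mu^{\mathcal M}$ be its stationary law. Let $\alpha(\mathcal M)>0$ be the smallest entry of its transition matrix at time one. If $\nu$ is the stationary law of the embedded chain of pairs, then
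$$\mu^{\mathcal M}(z)\propto\nu(z)/\lambda(z).\tag{4.1}$$
The embedded chain is unaffected by the clock. So $\mu^{\mathcal M}$ determines the rates up to a common factor, which is enough to identify the optimal pairs.

#### 4.1.1. An estimator based on inspections

A *probe* starts at a decision epoch, from which we measure time. It *marks* each jump independently with probability $\eta$. Let $y_1<y_2<\cdots$ be the marked times, and count $y_0=0$ as a mark. The probe stops at a prescribed mark $y_n$. It then chooses an inspection time $\hat t$ using only $y_1,\dots,y_n$ and independent randomization.

The probe returns the pair $\hat Z$ that was in force at $\hat t$, together with a weight
$$W=\min\{1,Q/m\}.$$
Here $m\ge3$ is an integer accuracy parameter. To define $Q$, count the jumps strictly between $\hat t$ and the nearest mark on each side, and take the smaller count. If $\hat t\notin(0,y_n)$, we set $W=0$.

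We will see that every such probe is nearly unbiased. The task is to make $W$ large. A *dyadic range* is a set $\{i2^j,\dots,(i+1)2^j-1\}$ with $i,j\ge0$. Define $d(v,v')$ so that the smallest dyadic range containing $v$ and $v'$ has size $2^{d(v,v')}$.

**Algorithm 1: Probe$(m,K)$.**

1. Use $\eta=1/(1000m^2)$ and stop at $y_{4K}$. For $j\le K$, call $y_j$ and $y_{4K+1-j}$ the left and right *guards* of round $j$. Deal the other $2K$ marked jumps uniformly at random, two to each round. Call those of round $j$ its *witnesses* $x_j<x_j'$.
2. Put $f_1(t)=\lfloor t\rfloor$. For $j=1,\dots,K$, let $U_j$ be the set of $t\ge0$ such that $f_j(t)$ lies in the smallest dyadic range containing $f_j(x_j)$ and $f_j(x_j')$. The round is *tied* if $f_j(x_j)=f_j(x_j')$. Apply the first rule that fits.
   - If the round is not tied and $U_j$ contains its left guard $y$, put $f_{j+1}(t)=d(f_j(t\vee y),f_j(y))$.
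   - If the round is not tied and $U_j$ contains its right guard $y$, put $f_{j+1}(t)=d(f_j(t\wedge y),f_j(y))$.
   - Otherwise the round is *idle*, and $f_{j+1}=f_j$.
3. Choose $k$ uniformly from $\{1,\dots,K\}$. Let $\hat t$ be one of the two endpoints of $U_k$, chosen by a fair coin.

By induction, each $f_j$ is monotone and is constant between consecutive integers. Hence $U_j$ is an interval with integer or infinite endpoints. A round that is not idle shrinks the range of $f_j$ to about its logarithm. An idle round supplies an inspection time away from the marks.

#### 4.1.2. The algorithm

We combine the probes with action elimination [10].

**Algorithm 2: CT-Inspect with horizon $N$.** Start with all pairs active, $m=60$ and $K=1$. Repeat the following episode.

1. Put $n=\lceil m^2\log(2SAN)\rceil$ and run Probe$(m,K)$ $n$ times. Let $\hat w$ and $\hat w(z)$ be the averages of $W$ and $W\mathbf 1\{\hat Z=z\}$.
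2. Continue until each active pair has been used $n$ times in the episode. Let $\hat p(\cdot|z)$ be the empirical law of the first $n$ transitions from $z$.
3. Let $\mathcal C$ be the set of CTMDPs $\widetilde{\mathcal M}$ on the active pairs that satisfy Assumptions 2.1 and 2.2 and, for all active $z$,
$$\|\tilde p(\cdot|z)-\hat p(\cdot|z)\|_\infty\le\frac1m,\qquad\big|\hat w(z)-\hat w\,\mu^{\widetilde{\mathcal M}}(z)\big|\le\frac{8\log m}{\alpha(\widetilde{\mathcal M})^2m}.\tag{4.2}$$
   If $\mathcal C\ne\emptyset$, deactivate the pairs that are suboptimal in every model of $\mathcal C$.
4. If $\hat w<1/60$, double $K$. Otherwise double $m$.

### 4.2. Regret upper bounds

**Theorem 4.1.** For every $\mathcal M$ satisfying Assumptions 2.1 and 2.2, every $\kappa\ge1$, every $\kappa$-clock $\beta$ and every $N\ge2$, CT-Inspect with horizon $N$ satisfies
$$\mathcal R_N(\mathcal M,\beta)\le C(1+\log^*\kappa)\log N.$$

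As in [12], a doubling trick removes the need to know $N$. We run fresh copies of the algorithm for $2^{2^i}$ decisions each, $i=0,1,\dots$.

**Corollary 4.2.** With these restarts the bound of Theorem 4.1 holds for all $N\ge2$. Moreover, for all $T\ge0$,
$$R_T(\mathcal M,\beta)\le C(1+\log^*\kappa)\log(T+2).$$

Over very long horizons the agent can afford to wait for good moments to explore.

**Theorem 4.3.** There is an algorithm, depending on neither $\kappa$ nor $N$, such that for all $\mathcal M,\kappa,\beta,N$ as in Theorem 4.1,
$$\mathcal R_N(\mathcal M,\beta)\le C\log N+C\exp\big((\kappa+C)^{10}\big).$$

In particular, the restriction on the horizon in Theorem 3.1 cannot be dropped.

**Corollary 4.4.** Let $\mathcal M,\mathcal M'$ be as in Section 3.1, and let $L=\log^*\kappa\ge C$. The infimum of $\max\{R,R'\}$ over algorithms has the orders stated in the table of Section 1.

*Proof.* The three upper bounds are $\mathcal R_N\le CN$, Theorem 4.1 and Theorem 4.3. The first two lower bounds follow from (3.2), with $k=\lfloor N/C\rfloor$ for a large $C$ and with $k=\lfloor L/10\rfloor$. For the third, take $\beta\equiv1$. The divergence is then at most $C\,\mathbb ET_N$, so the last step of Section 3.3 gives (3.1) with $k=1$. ∎

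### 4.3. Proof of Theorem 4.1

We bound the bias of a probe, show that its weight is often one, and then analyze the confidence sets. Statements about a probe are conditional on the history before it.

#### 4.3.1. The bias of a probe

**Lemma 4.5.** For any clock and any probe with $\eta\le1/(4m)$,
$$\Big|\mathbb E\big[W(\mathbf 1\{\hat Z=z\}-\mu^{\mathcal M}(z))\big]\Big|\le\frac{7\log m}{\alpha(\mathcal M)^2m}.$$

*Proof.* Write $\alpha=\alpha(\mathcal M)$, $\sigma=\lceil\alpha^{-1}\log m\rceil$ and $\Gamma=2\sigma/\alpha\le4\alpha^{-2}\log m$. Let $P_u$ be the transition matrix of the pair process at operational time $u$.

Condition on the marked times and on the randomization that selects $\hat t$. We may assume $0<\hat t<y_n$. Since the clock is deterministic, this fixes the operational positions of the marks and the position $\hat u$ of $\hat t$. Let $I$ be the part of $(\hat u-\sigma,\hat u+\sigma)$ lying between the two marks adjacent to $\hat u$.

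Condition further on the path outside $I$ and on the pairs in force at the two ends of $I$. The density of the marked path factorizes over time. So the path in $I$ is a Markov bridge conditioned to contain no mark. That is, its law is the bridge law reweighted by $(1-\eta)^J$, where $J$ is the number of jumps in $I$.

Uniformize at rate one, with transition matrix $\check P$. In a bridge of length $u$ from $x$ to $x'$, the number of Poisson events equals $j$ with probability proportional to $u^j\check P^j(x,x')/j!$. This law increases stochastically with $u$. At $u=2\sigma$ its mean is at most $2\sigma/P_{2\sigma}(x,x')\le\Gamma$. Hence $J$ has mean at most $\Gamma$ under the bridge law. Reweighting can only lower this mean, and it changes the law by at most $\eta\Gamma$ in total variation.

Let $W^\circ$ be the weight computed without the jumps in $I$. It is fixed by the conditioning, and $0\le W-W^\circ\le J/m$. If $|I|<2\sigma$, then $I$ reaches a mark and $W^\circ=0$.

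If $|I|=2\sigma$, the midpoint of the bridge equals $z$ with probability
$$P_\sigma(x,z)P_\sigma(z,x')/P_{2\sigma}(x,x').$$
By Doeblin's bound, the rows of $P_\sigma$ differ entrywise by at most $(1-\alpha)^\sigma\le1/m$. The denominator is at least $\alpha$. So this probability is within $2/(\alpha m)$ of $\mu^{\mathcal M}(z)$.

The total error is at most $\Gamma/m+\eta\Gamma+2/(\alpha m)$, which gives the claim. ∎

#### 4.3.2. Finding an inspection time

**Lemma 4.6.** Let $L_0=\log^*(400\kappa K/(\eta\lambda_{\min}))$. If $K\ge2L_0$, then Probe$(m,K)$ has $\mathbb P(W=1)\ge1/30$ under every $\kappa$-clock.

*Proof.* For the analysis, continue the path and the marking forever. The indices of the marked jumps form a Bernoulli process independent of the path. We use Haldane's identity [16]: if success number $j+1$ occurs at trial $T$, with $j\ge1$, then
$$\mathbb E[j/(T-1)]=\eta.\tag{4.3}$$

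Let $\mathcal V$ be the set of jumps strictly between the innermost guards $y_K$ and $y_{3K+1}$, and let $n_0=|\mathcal V|$. Then $\mathbb E[2K/n_0]=\eta$. Given the path and the guards, the witnesses are sampled uniformly without replacement from $\mathcal V$.

Let $G$ be the event that
$$n_0\ge10K,\qquad y_{3K+1}-y_K\ge1,\qquad y_{4K}\le400\kappa K/(\eta\lambda_{\min}).$$
By Markov's inequality, the first and third conditions fail with probabilities at most $5\eta$ and $1/100$. The second fails with probability at most $\eta$, since marks arrive at rate at most $\eta$. Thus $\mathbb P(G)\ge0.98$.

*Step 1: on $G$, no $f_j$ is constant on $[y_K,y_{3K+1}]$.* This holds for $f_1$, and idle rounds preserve it. Suppose that round $j$ uses its left guard $y$. The values $f_j(x_j)$ and $f_j(x_j')$ lie in different halves of their smallest dyadic range. This range contains $f_j(y)$, and by monotonicity $f_j(y)$ lies in the same half as $f_j(x_j)$. Hence $f_{j+1}(x_j)<f_{j+1}(x_j')$. The right guard is symmetric.

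*Step 2: many rounds are idle.* Consider the values of $f_j$ on $[0,y_{4K}]$. If they are below $2\operatorname{tow}(i+1)$, a round that is not idle makes them at most $\operatorname{tow}(i)+1$. This is below $2\operatorname{tow}(i)$ for $i\ge1$, and equals $2$ for $i=0$. So on $G$, after $L_0$ such rounds the values stay in $\{0,1,2\}$.

In each later round the witnesses are drawn from $n'\ge10$ remaining jumps. Given the earlier rounds, they tie with probability at least $(n'/3-1)/(n'-1)\ge1/4$. On $G$, the conditional mean number of idle rounds is therefore at least $(K-L_0)/4\ge K/8$. Thus
$$\mathbb P(G\text{ holds and round }k\text{ is idle})\ge0.12.\tag{4.4}$$

*Step 3: the endpoints avoid the marks.* Fix $k$. A jump is *near* a finite time $t$ if it is among the last $m$ jumps before $t$ or the first $m$ after it. Almost surely no jump occurs at an endpoint of $U_k$, and at most $4m$ jumps are near these endpoints. We bound three bad events.

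(a) *A guard of a round $j\ge k$ is near an endpoint of $U_k$.* The interval $U_k$ does not depend on these guards. Given the path and all other marks, the left guards $y_k,\dots,y_K$ form a uniform subset of the jumps strictly between $y_{k-1}$ and $y_{K+1}$. By (4.3), the fraction of those jumps that they occupy has mean $\eta$. The right guards are treated in the same way, using $y_{4K+1}$ if $k=1$. So (a) has probability at most $8m\eta$.

(b) *$G$ holds and a witness of a round $j\ne k$ is near an endpoint of $U_k$.* Fix the path and all marks but this witness. It is then uniform over at least $n_0/2$ jumps. It affects $U_k$ only through which of the three rules is applied in round $j$. So there are at most three possible intervals $U_k$, and at most $12m$ bad positions. (Blanc [2] similarly exploits queries that extract few bits from a random subsample.) Summing over witnesses, (b) has probability at most $\mathbb E[48mK/n_0]=24m\eta$.

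(c) *$G$ holds, and either both endpoints of $U_k$ are near a witness of round $k$, or the round is tied and at least one endpoint is.* Fix the path, the guards and the earlier witnesses, and hence $f_k$. The possible sets $U_k\cap\mathcal V$ are pairwise nested or disjoint, so there are at most $2n_0$ of them.

In the first case, $x_k$ is among the first $m$ elements of such a set and $x_k'$ is among its last $m$. This allows at most $2n_0m^2$ choices of witnesses. In the second case, both witnesses lie in one level set of $f_k$ in $\mathcal V$, and one is among its first or last $m$ elements. This allows at most $2mn_0$ choices. There are at least $n_0^2/8$ equally likely choices in all. So (c) has probability at most $\mathbb E[32m^2/n_0]\le16m^2\eta$.

The three bounds sum to at most $48m^2\eta=0.048$.

*Step 4: conclusion.* Suppose that $G$ holds, round $k$ is idle and no bad event occurs. If the round is not tied, both endpoints of $U_k$ lie between the guards of round $k$. If it is tied, at least one does, by Step 1.

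In either case, some endpoint between these guards is near no witness and no guard of a round $j\ge k$. The remaining marks lie farther out, so choosing this endpoint gives $W=1$. By (4.4), $\mathbb P(W=1)\ge(0.12-0.048)/2>1/30$. ∎

#### 4.3.3. Confidence sets and elimination

We write $\mathcal M\in\mathcal C$ when the restriction of $\mathcal M$ to the active pairs belongs to $\mathcal C$. Call an episode *accurate* if $\mathcal M\in\mathcal C$ and $\hat w$ is within $1/m$ of the average conditional mean of its weights. Lemma 4.5 and the Azuma–Hoeffding inequality give, conditionally on the past,
$$\mathbb P(\text{the episode is not accurate})\le6S^2A\,e^{-2n/m^2}.\tag{4.5}$$
Hence the first $N$ episodes of Algorithm 2 are all accurate with probability at least $1-2/N$. On this event they deactivate no optimal pair.

**Lemma 4.7.** For every $w>0$ there is $m^*=m^*(\mathcal M,w)$ with the following property. Suppose that all optimal pairs are active, $m\ge m^*$, $\hat w\ge w$ and $\mathcal M\in\mathcal C$. Then every active pair that is suboptimal in $\mathcal M$ is suboptimal in all models of $\mathcal C$.

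*Proof.* Otherwise there are counterexamples with $m_i\to\infty$ and models $\mathcal M_i\in\mathcal C_i$. Pass to a subsequence along which the active set is fixed and one policy $\pi$, using a suboptimal pair of $\mathcal M$, is optimal in every $\mathcal M_i$. We may also assume that the rates converge.

By (4.2), the transition laws converge to those of $\mathcal M$. So the limit $\mathcal M_\infty$ satisfies both assumptions, and $\alpha(\mathcal M_i)\to\alpha(\mathcal M_\infty)>0$. The second condition in (4.2) then gives $\mu^{\mathcal M_\infty}=\mu^{\mathcal M}$. By (4.1), the rates of $\mathcal M_\infty$ are a common multiple of those of $\mathcal M$.

The gain of an irreducible policy is continuous in the parameters, and a common factor in the rates scales all gains equally. Thus $\pi$ is optimal in $\mathcal M$ among the active policies. These include an optimal policy of $\mathcal M$, which is a contradiction. ∎

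*Proof of Theorem 4.1.* Let $\bar m$ be the first number of the form $60\cdot2^i$ that is at least $m^*(\mathcal M,1/60)$. By (2.2), the hypothesis of Lemma 4.6 holds whenever $m\le\bar m$ and $K\ge\bar K:=2\log^*\kappa+C$.

Call an episode *early* if $m\le\bar m$ and $K\le2\bar K$. In an accurate early episode with $K\ge\bar K$ we have $\hat w\ge1/30-1/m\ge1/60$, so $K$ is not doubled. If all episodes are accurate, the algorithm can therefore leave the early episodes only by doubling $m$ from $\bar m$. By Lemma 4.7, all suboptimal pairs are inactive at that point, and no further regret is incurred.

A probe uses $4000m^2K$ decisions on average. Step 2 of an episode uses at most $Cn$ on average, by irreducibility. Each value of $(m,K)$ occurs at most once. Summing the geometric series, the early episodes have total expected length at most $C\bar m^4\bar K\log(2SAN)$. The event of an inaccurate episode contributes at most $CN\cdot2/N$. ∎

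### 4.4. Proof of Corollary 4.2

A shifted $\kappa$-clock is again a $\kappa$-clock, so Theorem 4.1 applies to each run conditionally on its start. The logarithms of the horizons of the runs begun by decision $N$ sum to at most $4\log N$. This proves the first claim.

The count $N(T)-1$ is dominated by a Poisson variable of mean $T$. With $N=\lceil2T\rceil+2$ we thus have $\mathbb E(N(T)-N)_+\le1$. The gaps are nonnegative and bounded, so (2.1) gives $R_T\le\mathcal R_N+C$. ∎

### 4.5. Proof of Theorem 4.3

Fix a horizon $N$ and put $g=60+\lceil(\log N)^{1/10}\rceil$. We construct an algorithm whose regret is at most $C\log N$ whenever $g\ge\kappa+C$. The theorem then follows by restarting as above, since the runs that violate this condition have total length at most $2\exp((\kappa+C)^{10})$.

**A pilot episode.** Run one episode with all pairs active, $m=K=g$ and $n=g^4$, without deactivating anything. Let $\hat\pi$ be an optimal policy of some model in $\mathcal C$, or any policy if $\mathcal C$ is empty. The expected length of the pilot is at most $Cg^7\le C\log N$. By (4.5) and Lemmas 4.6 and 4.7, $\hat\pi$ is optimal in $\mathcal M$ with probability at least $1-Ce^{-2g^2}$.

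**A probe that waits.** For accuracy $m$, put
$$\eta=\frac{\lambda_{\min}}{8m},\qquad D_0=\frac3{\eta\lambda_{\min}},\qquad H=gD_0,\qquad\bar J=\lceil5\eta H\rceil.$$
A *trial* starts at a decision epoch, taken as time $0$. It draws $J\in\{1,\dots,\bar J\}$ with probabilities proportional to $2^J$ and follows $\hat\pi$, marking jumps with probability $\eta$. It is *triggered* if the $J$th mark occurs before time $H$. Otherwise a new trial starts at the first jump after $H$.

At a trigger, switch to uniform active actions until the next mark, and inspect at time $H$. This last part is a probe with one mark, so Lemma 4.5 applies to it. It uses $1/\eta$ decisions on average.

**Lemma 4.8.** If $\kappa\le g$, each trial is triggered with probability at least $2^{-\bar J}$. Given a trigger, $W=1$ with probability at least $w_0:=e^{-3/\lambda_{\min}}/10$.

*Proof.* The operational length $D$ of $[0,H]$ lies in $[D_0,H]$. Let $M(u)$ be the number of marks by operational time $u$ if $\hat\pi$ is followed forever, and put $\psi(u)=\mathbb E\,2^{M(u)}$. Marks have intensity between $\eta\lambda_{\min}$ and $\eta$. Hence
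$$\eta\lambda_{\min}\psi\le\psi'\le\eta\psi,\qquad\psi(D)\ge e^3>20.$$

The probability of a trigger by operational time $u\le D$ is
$$\big(\mathbb E\,2^{M(u)\wedge\bar J}-1\big)\big/\big(2^{\bar J}-1\big).$$
The numerator lies between $\psi(u)-2$ and $\psi(u)$, because
$$\mathbb E\big[2^{M(u)};M(u)>\bar J\big]\le2^{-\bar J}\,\mathbb E\,4^{M(u)}\le2^{-\bar J}e^{3\eta H}\le1.$$
Taking $u=D$ proves the first claim.

Let $x$ be the operational time from the trigger to the inspection. Given a trigger, $1/(2\eta)\le x\le D_0$ with probability at least
$$\frac{\psi(D-1/(2\eta))-2-\psi(D-D_0)}{\psi(D)}\ge e^{-1/2}-0.1-e^{-3}>0.4.$$

Fix such an $x$. Uniformize at rate one, and mark every Poisson event with probability $\eta$. With probability $e^{-\eta x}\ge e^{-3/\lambda_{\min}}$, no marked event precedes the inspection. Given this, the number of jumps before the inspection dominates a Poisson variable of mean $(1-\eta)\lambda_{\min}x\ge3m$. So it is at least $m$ with probability at least $1/2$. The next $m$ jumps are unmarked with probability at least $1/2$. These events imply $W=1$. ∎

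**Completing the proof.** After the pilot, run Algorithm 2 with these probes, doubling $m$ after every episode. If a pair used by $\hat\pi$ is deactivated, replace its action in $\hat\pi$ by an active one.

The first $N$ episodes are accurate with probability at least $1-2/N$. On this event, Lemmas 4.7 and 4.8 show that all suboptimal pairs are inactive after the first episode with $m\ge\max\{m^*(\mathcal M,w_0/2),2/w_0\}$. There is no regret from then on.

The episodes up to that point contain at most $C\log N$ probes. On average they use at most $C\log N$ decisions with uniform actions, and at most
$$C\,2^{\bar J}(H+1)\log N\le Ce^{Cg}\log N$$
decisions that follow $\hat\pi$, where $H$ is taken at the last of these episodes. These bounds hold conditionally on the pilot.

Decisions that follow $\hat\pi$ cost nothing if the pilot found an optimal policy and the episodes are accurate. The regret is therefore at most
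$$C\log N+Ce^{-2g^2+Cg}\log N+C\le C\log N.\qquad∎$$

## 5. Conclusion

Logarithmic regret in average-reward CTMDPs does not require a reliable clock. An arbitrary distortion of size $\kappa$ costs at most a factor of order $\log^*\kappa$. This factor is necessary over a long range of horizons, and it vanishes from the leading term as the horizon tends to infinity.

Our bounds are sharp in $\kappa$ and $N$ in the three ranges of Corollary 4.4, but we have not optimized their dependence on the CTMDP. The best asymptotic constant remains unknown. A gap also remains when $\log^*N$ is close to $\log^*\kappa$. Theorem 3.1 suggests that the right order there is $(1+(\log^*\kappa-\log^*N)_+)\log N$, but we have not proved a matching upper bound. Extending the results to communicating CTMDPs is another open problem.
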